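\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tE{\tilde{\mathbb{E}}}
\def\eps{\varepsilon}
\def\N{\mathcal{N}}
\def\sG{\mathsf{G}}
\def\var{\mathsf{var}}
\def\mmse{\mathsf{mmse}}
\def\sM{\mathsf{sENSR}}
\def\CP{C_{\mathsf P}}
\def\CT{C_{\mathsf T}}
\def\CLS{C_{\mathsf{LS}}}

\begin{document}
\mainmatter

\title{Low-SNR Leakage of Gaussian Privacy Filters for Sub-Gaussian Data in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Low-SNR Leakage of Gaussian Privacy Filters}
\institute{}
\maketitle

\begin{abstract}
A random vector $Y\in\R^n$ is displayed through an additive Gaussian filter with signal-to-noise ratio $\gamma$, and we ask how much is revealed about a private variable $X$ correlated with $Y$. Let $\tau$ be the least noise variance at which the filter halves the information about every $X$. It is finite exactly when $Y$ is sub-Gaussian. For $\gamma\tau\le 1/2$, we bound the leakage of every $X$ with $I(X;Y)<\infty$ from both sides in terms of conditional rate-distortion, with an error that depends on the dimension only through $\tau$. It follows that the largest leakage among all $X$ with $I(X;Y)\le h$ is $\gamma/2$ times the variance of $Y$ that can be explained at rate $h$, up to $O(h(\gamma\tau)^2\log\frac1{\gamma\tau})$. We also find the exact slopes at $\gamma=0$ of both strong data processing constants of the Gaussian channel, for every sub-Gaussian input. The forward slope is the optimal variance proxy. Finally, under a weaker assumption on $Y$, we determine to first order the maximal correlation between $X$ and the displayed data. This gives the slope of the estimation-theoretic privacy-utility tradeoff when $\E[Y|X]$ is not constant.
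\end{abstract}

\section{Introduction}

Released data often have a great many coordinates, as do genomes, location histories and learned embeddings. They are correlated with facts that their owner wants to keep private, and the owner can rarely list those facts in advance. The standard protection is to add Gaussian noise. To choose its variance, one needs a formula for what the noisy vector reveals. The formula should stay accurate in high dimension, and it should cover every secret, including very unlikely ones.

Let $X$ be the private data, or \emph{secret}, and let $Y\in\R^n$ be the non-private data. The additive Gaussian privacy filter with signal-to-noise ratio (SNR) $\gamma$ displays
\[
Z_\gamma:=\sqrt\gamma\,Y+N_\sG,
\]
where $N_\sG\sim\N(0,I_n)$ is independent of $(X,Y)$. Its privacy-utility tradeoff is the \emph{rate-privacy function} \cite{extraction}
\[
g_\eps(X,Y):=\sup\{I(Y;Z_\gamma):\ \gamma\ge0,\ I(X;Z_\gamma)\le\eps\}.
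\]
For scalar $Y$, Asoodeh, Alajaji and Linder \cite{AAL} expanded $g_\eps$ in the \emph{almost perfect privacy} regime $\eps\downarrow0$. Their leading term corresponds to
\begin{equation}\label{eq:classical}
I(X;Z_\gamma)=\frac\gamma2\var(\E[Y|X])+o(\gamma),
\end{equation}
so that, to first order, a secret leaks only through the shift it causes in the mean of $Y$. They also studied the requirement that no function of $X$ be estimable from $Z_\gamma$, which amounts to a bound on the maximal correlation $\rho_m(X,Z_\gamma)$. They noted that no low-SNR approximation of this quantity was available, and gave a one-sided bound on the resulting tradeoff for Gaussian $X$ and additive $P_{Y|X}$. See \cite{efficiency,BDK} for related results.

The remainder in \eqref{eq:classical} limits its use in two ways. First, the formula comes from subtracting $I(Y;Z_\gamma|X)$ from $I(Y;Z_\gamma)$, and each of these typically has a second-order term of size $n\gamma^2$. Bounding the two terms separately is informative about a one-bit secret only when $n\gamma\ll1$, and then $Z_\gamma$ has almost no utility. Second, \eqref{eq:classical} is not uniform in $X$. Even for scalar Gaussian $Y$, a secret with $\E[Y|X]=0$ can leak nearly the largest possible fraction of its information (Example~\ref{ex:rare}).

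Guarantees for all secrets at once are expressed by the strong data processing constant \cite{AGKN,PW}
\begin{equation}\label{eq:sdpiMI}
S^*(Y,Z_\gamma)=\sup_{X:\ 0<I(X;Y)<\infty}\frac{I(X;Z_\gamma)}{I(X;Y)}.
\end{equation}
A power constraint alone does not make this constant smaller than one \cite{PW}, although it yields nonlinear inequalities \cite{CPW}. For a fixed source, Klartag and Ordentlich \cite{KO} proved
\begin{equation}\label{eq:KO}
\rho_m^2(Y,Z_\gamma)\le\frac{\gamma\CP(Y)}{1+\gamma\CP(Y)},\qquad
S^*(Y,Z_\gamma)\le\frac{\gamma\CLS(Y)}{1+\gamma\CLS(Y)},
\end{equation}
where $\CP$ and $\CLS$ are the Poincar\'e and log-Sobolev constants. Together with their lower bounds, this places the slope of $S^*$ at $\gamma=0$ somewhere between a variance and $\CLS(Y)$. Chen, Chewi and Niles-Weed \cite{CCN} bounded $\CLS$ for Gaussian convolutions, which extends such estimates to all sub-Gaussian sources but does not identify the slope. Dimension-free high-noise estimates are also known for the uniform source on the discrete cube under bit flips \cite{OSW,Sam}. Those arguments use the product structure.

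\subsection{Contributions}

Our error terms involve the \emph{half-blurring times} of \cite{KO},
\[
\tau:=\inf\{s>0:S^*(Y,Z_{1/s})\le\tfrac12\},\qquad
\tau_2:=\inf\{s>0:\rho_m^2(Y,Z_{1/s})\le\tfrac12\},
\]
which satisfy $\tau_2\le\tau$. The dimension enters the constants only through these numbers, and the coordinates of $Y$ may be arbitrarily dependent. Our condition $\gamma\tau\le1/2$ is, up to a factor of two, necessary for the filter to halve the information about every secret.

The main result (Theorem~\ref{thm:main}) is a uniform replacement for \eqref{eq:classical}. For $\tau<\infty$ and $I(X;Y)<\infty$, it says that a secret leaks at first order only if, together with a short hint $U$ about $Y$, it shifts the mean of $Y$. If the information density of $(X,Y)$ is bounded above, no hint is needed, and \eqref{eq:classical} holds with a dimension-free remainder (Corollary~\ref{cor:fixed}). Maximizing over secrets with $I(X;Y)\le h$, we show that the worst-case leakage is given to first order by the distortion-rate function of $Y$, uniformly in $h$ (Theorem~\ref{thm:worst}).

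For every sub-Gaussian $Y$ with law $P$ and covariance matrix $\Sigma$, Theorems~\ref{thm:worst}--\ref{thm:rho} give the three exact slopes
\begin{gather*}
\lim_{\gamma\downarrow0}\frac{\rho_m^2(Y,Z_\gamma)}\gamma=\|\Sigma\|,\qquad
\lim_{\gamma\downarrow0}\frac{S^*(Y,Z_\gamma)}\gamma=v:=\sup_{\theta\ne0}\frac{2\Lambda(\theta)}{|\theta|^2},\\
\lim_{\gamma\downarrow0}\frac{S^*(Z_\gamma,Y)}\gamma=\bar v:=\sup_{\theta\ne0}\frac{2D(P^\theta\|P)}{|\theta|^2}.
\end{gather*}
Here $\|\cdot\|$ is the operator norm, $\Lambda(\theta):=\log\E e^{\langle\theta,Y-\E Y\rangle}$, and $P^\theta$ is the tilt of $P$ proportional to $e^{\langle\theta,y\rangle}$. Each slope is determined by the one-dimensional marginals of $Y$, and each rate of convergence depends only on $\tau$. As a consequence we obtain the transportation and log-Sobolev constants of $Y+\sqrt sN_\sG$ up to an additive $o(1)$ as $s\to\infty$ (Corollary~\ref{cor:constants}).

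Lastly, when $\tau_2<\infty$, we give the approximation of $\rho_m^2(X,Z_\gamma)$ that was missing in \cite{AAL}, for every $X$ (Theorem~\ref{thm:rho}). If $\E[Y|X]$ is not constant, this determines the slope of the estimation-theoretic tradeoff (Corollary~\ref{cor:ensr}).

The main tool is Lemma~\ref{lem:key}: if a density nearly saturates a log-Sobolev inequality, then its score can be described with little information. Its starting point is the martingale formula for the log-Sobolev deficit, which Eldan, Lehec and Shenfeld \cite{ELS} used to relate Gaussian near-extremizers to mixtures of translates. Decomposing a measure according to the gradient of its log-density goes back to Eldan \cite{Eldan}, and decomposing it through an auxiliary Gaussian channel appears in \cite{EM}. Our step is to bound the information in that auxiliary channel by strong data processing, so that the bound involves no dimension.

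\subsection{Preliminaries}

Logarithms are natural and $C$ denotes a universal constant that may change from line to line. The vector $Y$ is not constant, and $X$ and $U$ take values in standard Borel spaces. We write $\var(Y):=\E|Y-\E Y|^2$, $\mmse(Y|U):=\E|Y-\E[Y|U]|^2$ and $\eta_X^2(Y):=\var(\E[Y|X])/\var(Y)$. Let $B$ be a standard Brownian motion independent of $(X,Y)$, and let $P_s$ be the law of $Y_s:=Y+B_s$. Observing $Z_\gamma$ is equivalent to observing $Y_{1/\gamma}$.

The I-MMSE formula \cite{GSV} implies that for square-integrable $A$ and $Y$,
\begin{gather}
\frac\gamma2\mmse(A|\sqrt\gamma A+N_\sG)\le I(A;\sqrt\gamma A+N_\sG)\le\frac\gamma2\var(A),\label{eq:immse}\\
\frac{\mathrm d}{\mathrm ds}I(X;Y_s)=-\frac1{2s^2}\E\big|\E[Y|X,Y_s]-\E[Y|Y_s]\big|^2.\label{eq:deriv}
\end{gather}
For a pair $(A,A')$, the constant $S^*(A,A')$ is the least $\eta$ such that $D(Q'\|P_{A'})\le\eta D(Q\|P_A)$ for all $Q$, where $Q'$ is the image of $Q$ under $P_{A'|A}$. This agrees with \eqref{eq:sdpiMI} by \cite{PW}. By lower semicontinuity of divergences, the infima defining $\tau$ and $\tau_2$ are attained when finite.

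The vector $Y$ is \emph{sub-Gaussian} if its \emph{variance proxy} $v$ is finite. The variational formula for divergence gives
\begin{equation}\label{eq:mean}
|\E_QY-\E Y|^2\le2vD(Q\|P),\qquad\text{and hence}\qquad\var(\E[Y|U])\le2vI(U;Y).
\end{equation}
We have $v\le\bar v\le4v$, because
\begin{equation}\label{eq:herbst}
\frac{\mathrm d}{\mathrm dt}\frac{\Lambda(t\theta)}t=\frac{D(P^{t\theta}\|P)}{t^2}\qquad\text{and}\qquad D(P^\theta\|P)\le\Lambda(2\theta)-2\Lambda(\theta).
\end{equation}
Replacing $Y$ by $Y_s$ increases each of $\|\Sigma\|$, $v$ and $\bar v$ by exactly $s$.

Let $\CP(Y)$, $\CT(Y)$ and $\CLS(Y)$ be the best constants in
\begin{gather*}
\var(f(Y))\le\CP\,\E|\nabla f(Y)|^2,\qquad W_2^2(Q,P)\le2\CT D(Q\|P),\\
D(Q\|P)\le\tfrac12\CLS\,\E_Q|\nabla\log(\mathrm dQ/\mathrm dP)|^2,
\end{gather*}
where $W_2$ is the quadratic Wasserstein distance. All three equal $t$ for $\N(0,tI_n)$, and $\CLS$ is subadditive under convolution \cite{BGL}. Linear and exponential test functions give
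\begin{equation}\label{eq:linear}
\CP(Y)\ge\|\Sigma\|,\qquad\CT(Y)\ge v,\qquad\CLS(Y)\ge\bar v.
\end{equation}

Finally, we recall F\"ollmer's representation of divergence \cite{Follmer,Lehec}. Let $v<\infty$. Call a probability density $f$ with respect to $P_s$ \emph{regular} if it is positive and $C^1$, $D(fP_s\|P_s)<\infty$, and $\nabla\log f$ grows at most linearly. Reweight the law of the path $(Y_r)_{r\le s}$ by $f(Y_s)$, and write $\tE$ for expectation under this \emph{tilted law}. The conditional law of the path given $Y_s$ is unchanged. The tilted law of $Y_r$ has density $H_{s-r}f$ with respect to $P_r$, where $H_tf(y):=\E f(y+B_t)$. Let $d_r$ be its divergence from $P_r$, and put
\[
w:=\nabla\log f(Y_s),\qquad w_r:=\nabla\log H_{s-r}f(Y_r)=\tE[w|Y_r],\quad 0<r<s.
\]
Under the tilted law, $w_r$ is a square-integrable martingale, the process $\tilde B_r:=Y_r-Y_0-\int_0^rw_t\,\mathrm dt$ is a Brownian motion in the filtration of the path, and
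\begin{equation}\label{eq:follmer}
d_s-d_r=\frac12\int_r^s\tE|w_t|^2\,\mathrm dt,\qquad0\le r\le s.
\end{equation}
In particular, the \emph{deficit} of $f$ satisfies
\begin{equation}\label{eq:deficit}
\delta:=\frac12\int_0^s\tE|w-w_r|^2\,\mathrm dr=\frac s2\tE|w|^2-d_s+d_0.
\end{equation}
By truncation, smoothing and lower semicontinuity, an upper bound on $S^*(Y_s,Y_r)$ or $\CLS(Y_s)$ need only be checked for smooth Lipschitz $f$ bounded away from $0$ and $\infty$. Such densities are regular.

\section{Rate-Privacy Function in Arbitrary Dimension}

Alice holds $Y$ and sends $Z_\gamma$ to Bob. By \eqref{eq:immse}, and by \eqref{eq:mean} applied to $Y_{1/\gamma}$, her utility satisfies
\begin{equation}\label{eq:utility}
\frac{\gamma\,\var(Y)}{2(1+\gamma v)}\le I(Y;Z_\gamma)\le\frac\gamma2\var(Y).
\end{equation}
Thus the utility is known to relative accuracy $\gamma v$ in every dimension, and the difficulty lies in the leakage. We begin with bounds that are accurate up to constant factors. They are proved in Appendix~\ref{app:prop}.

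\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item For every $Y$ and $s>0$,
\[
\CP(Y_s)\le\frac s{1-\rho_m^2(Y,Y_s)},\qquad\CT(Y_s)\le\frac s{1-S^*(Y,Y_s)}.
\]
In particular, $\|\Sigma\|\le\tau_2$ and $v\le\tau$. If $v<\infty$, then also
\[
\CLS(Y_s)\le\frac s{1-S^*(Y_s,Y)}.
\]
\item If $\tau<\infty$ and $L:=64\tau$, then for all $0\le r<s$,
\[
S^*(Y,Y_s)\le\frac Ls,\qquad S^*(Y_s,Y_r)\le\frac{r+L}s.
\]
\end{enumerate}
\end{proposition}

Part 1 and \eqref{eq:linear} show that if $Y$ is not sub-Gaussian, then $S^*(Y,Z_\gamma)=1$ for every $\gamma>0$. In the other direction, \eqref{eq:KO} gives $\tau\le t+\CLS(Y_t)$ for all $t\ge0$. Combined with \cite[Corollary~1 and Theorem~2]{CCN}, this shows that $\tau<\infty$ for every sub-Gaussian $Y$, that $\tau\le Cr^2$ if $|Y|\le r$, and that $\tau\le Cv$ if $n=1$. Since $S^*$ tensorizes \cite{PWbook}, $\tau\le Cv$ also holds for vectors with independent coordinates. For log-concave $Y$, the recent preprints \cite{OpenAI,BKL} give $\CLS\le Cv$ and $\CP\le C\|\Sigma\|$, hence $\tau\le Cv$ and $\tau_2\le C\|\Sigma\|$. Our proofs do not use these two results.

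All our statements are invariant under rescaling of $Y$. In the proofs of this section we therefore assume
\begin{equation}\label{eq:norm}
\E Y=0\qquad\text{and}\qquad L=64\tau=1.
\end{equation}
The next lemma passes the score $w$ through a second Gaussian filter.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:norm}. Let $s>2$, let $f$ be a regular density with respect to $P_s$, and let $\alpha>0$. Under the tilted law, put $U:=\sqrt{\alpha s}\,w+N'$, where $N'\sim\N(0,I_n)$ is independent of the path, and $R:=I(U;Y_s)$. Then
\begin{equation}\label{eq:key}
\frac{\alpha s}2\mmse(w|U)\le R\le\frac s{s-2}\left(\frac{2d_s}s+(2\alpha+1)\delta\right).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality and the finiteness of $R$ follow from \eqref{eq:immse}. Fix $0<r<s$. Since $U$ and $Y_r$ are independent given $Y_s$,
\[
R=I(U;Y_r)+I(U;Y_s|Y_r).
\]
By \eqref{eq:immse}, applied conditionally on $Y_r$, the second term is at most $\frac{\alpha s}2\tE|w-w_r|^2$.

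For the first term, note that the law of $Y_r$ given $U$ is the image of the law of $Y_s$ given $U$ under the \emph{untilted} channel $P_{Y_r|Y_s}$. The average divergences of these two laws from $P_r$ and $P_s$ are $I(U;Y_r)+d_r$ and $R+d_s$. Proposition~\ref{prop:basic} therefore gives
\[
I(U;Y_r)+d_r\le\frac{r+1}s(R+d_s).
\]
Moreover, $d_r\ge d_s-\frac{s-r}2\tE|w|^2$ by \eqref{eq:follmer}, and $\frac s2\tE|w|^2\le d_s+\delta$ by \eqref{eq:deficit}. So the average of $d_r$ over $r\in(0,s)$ is at least $(d_s-\delta)/2$. Averaging the preceding bounds over $r$, we obtain
\[
R\le\left(\frac12+\frac1s\right)(R+d_s)-\frac{d_s-\delta}2+\alpha\delta,
\]
which rearranges to \eqref{eq:key}. \qed
\end{proof}

For $k\ge0$, define
\begin{equation}\label{eq:Vk}
V_k(X,Y):=\sup_{P_{U|XY}}\big\{\var(\E[Y|X,U])-2kI(U;Y|X)\big\}.
\end{equation}
This is the variance explained by the secret and a hint $U$, when the hint costs $2k$ per nat. Equivalently, $\var(Y)-V_k$ is the Lagrangian of the conditional quadratic rate-distortion problem. It is non-increasing in $k$, and $V_k\ge\var(\E[Y|X])$.

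\begin{theorem}\label{thm:main}
Let $\tau<\infty$ and $0<\gamma\tau\le1/2$. For every $X$ with $I(X;Y)<\infty$ and every $k\ge0$,
\begin{align}
I(X;Z_\gamma)&\ge\frac\gamma{2(1+\gamma v)}V_{v+1/\gamma}(X,Y),\label{eq:mainlow}\\
I(X;Z_\gamma)&\le\frac\gamma2V_k(X,Y)+C(\gamma\tau)^2\left(\frac k\tau+\log\frac1{\gamma\tau}\right)I(X;Y).\label{eq:mainup}
\end{align}
\end{theorem}

\begin{proof}
For the lower bound, let $s=1/\gamma$ and take $(X,Y,U)$ independent of the noise. Since $Y_s$ has variance proxy $v+s$, \eqref{eq:mean} gives
\[
I(X;Y_s)=I(X,U;Y_s)-I(U;Y_s|X)\ge\frac{\var(\E[Y|X,U])}{2(v+s)}-I(U;Y|X).
\]
The supremum over $U$ is the right side of \eqref{eq:mainlow}.

For the upper bound, assume \eqref{eq:norm}. We may take $k\ge1$, since $V_k$ is non-increasing and $\log\frac1{\gamma\tau}\ge\log2$. Write $h:=I(X;Y)$, $V:=V_k(X,Y)$ and $d=d(s):=I(X;Y_s)$. Proposition~\ref{prop:basic} gives $d\le h/s$. We derive a differential inequality for $d$ on $s\ge16k$.

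Let $m(z):=\E[Y|Y_s=z]$, and let $f^x$ be the density of $P_{Y_s|X=x}$ with respect to $P_s$. Differentiating the two Gaussian mixtures gives
\[
s\nabla\log f^x(z)=\E[Y|X=x,Y_s=z]-m(z).
\]
Both terms grow at most linearly. Indeed, the posterior weight decreases in $|Y-z|$, so $\E[|Y-z|^2|Y_s=z]\le\E|Y-z|^2$, and likewise given $X=x$. Thus $f^x$ is regular for almost every $x$.

Put $\beta:=\sqrt{k/s}\le1/4$ and
\[
w:=\nabla\log f^X(Y_s),\qquad U:=\sqrt{s/\beta}\,w+N',\qquad R:=I(U;Y_s|X).
\]
Given $X=x$, the pair $(Y_s,U)$ has the law considered in Lemma~\ref{lem:key} for $f^x$ and $\alpha=1/\beta$. Let $\delta$ now be the average of the deficits of the $f^x$. Since $1/s\le\beta^2$, we have $s/(s-2)\le1+\beta$. Averaging \eqref{eq:key} over $x$ yields
\begin{equation}\label{eq:avg}
\frac{s^2}2\mmse(w|X,U)\le s\beta R\le(1+\beta)\big(2\beta d+(2+\beta)s\delta\big).
\end{equation}

Next we bound the part of $w$ that $(X,U)$ does describe. We have $s\E[w|X,U]=M-M'$, where
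\[
M:=\E[Y|X,U],\qquad M':=\E[m(Y_s)|X,U].
\]
Since $I(U;Y|X)\le R$, \eqref{eq:Vk} and \eqref{eq:mean} give
\[
\E|M|^2\le V+2kR\qquad\text{and}\qquad\E|M|^2\le2(h+R).
\]
The vector $M'$ is the mean of the image of $P_{Y_s|X,U}$ under $P_{Y|Y_s}$, and $I(X,U;Y_s)=d+R$. Hence \eqref{eq:mean} and Proposition~\ref{prop:basic} give $\E|M'|^2\le2(d+R)/s$. By the Cauchy--Schwarz inequality,
\begin{align}
\frac12\E|M-M'|^2&\le\frac V2+kR+2\sqrt{\frac{h+R}s(d+R)}+\frac{d+R}s\nonumber\\
&\le\frac V2+3kR+\frac{3h}s,\label{eq:described}
\end{align}
where we used $2\sqrt{ab}\le a+b$, $d\le h/s$ and $k\ge1$.

Now add \eqref{eq:avg} and \eqref{eq:described}, noting that $3kR=3\beta\cdot s\beta R$. For $\beta\le1/4$ we have $2\beta(1+3\beta)(1+\beta)\le2$ and $(1+3\beta)(1+\beta)(2+\beta)\le2+12\beta$. Therefore
\begin{equation}\label{eq:fisher}
\frac{s^2}2\E|w|^2\le\frac V2+\frac{5h}s+(2+12\beta)s\delta.
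\end{equation}

Let $\phi(s):=sd(s)-V/2$. By \eqref{eq:deriv}, $d'=-\frac12\E|w|^2$, so the left side of \eqref{eq:fisher} equals $\phi+V/2-s\phi'$. The average of the terms $d_0$ in \eqref{eq:deficit} is at most $d/s\le h/s^2$ by Proposition~\ref{prop:basic}. Hence $s\delta\le-s\phi'+h/s$, and \eqref{eq:fisher} gives
\[
\phi+(1+12\beta)s\phi'\le\frac{10h}s.
\]
The function $\mu(s):=(\sqrt s+12\sqrt k)^2$ satisfies $\mu'=1+12\beta\le4$ and $\mu/\mu'=(1+12\beta)s$. Thus $(\mu\phi)'\le40h/s$. At $s=16k$ we have $\mu=256k$ and $\phi\le h$. Integrating and using $\mu\ge s$, we conclude that
\[
d(s)\le\frac V{2s}+\frac{256k+40\log s}{s^2}\,h,\qquad s\ge16k.
\]
For $s<16k$, we simply use $d\le h/s\le16kh/s^2$. Undoing the normalization gives \eqref{eq:mainup}. \qed
\end{proof}

Theorem~\ref{thm:main} identifies the secrets that leak at first order. Suppose $I(X;Z_\gamma)\ge\kappa\gamma\tau I(X;Y)>0$, with $\gamma\tau$ small enough in terms of $\kappa$. Take $k$ to be a small multiple of $\kappa/\gamma$. Then \eqref{eq:mainup} and \eqref{eq:mean} produce a hint $U$ with
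\[
I(U;Y|X)\le\frac{C\gamma\tau}\kappa I(X;Y)\qquad\text{and}\qquad\var(\E[Y|X,U])\ge\frac{\kappa\tau}2I(X;Y).
\]
When no value of the secret is too surprising, the hint can be dropped. The hypothesis of the next corollary holds, for instance, if every value of $X$ has probability at least $e^{-b}$.

\begin{corollary}\label{cor:fixed}
Let $\tau<\infty$ and $P_{Y|X=x}\le e^bP$ for almost all $x$. For $0<\gamma\tau\le1/2$,
\[
\left|I(X;Z_\gamma)-\frac\gamma2\var(\E[Y|X])\right|\le C(\gamma\tau)^2\left(b+\log\frac1{\gamma\tau}\right)I(X;Y).
\]
If $\E[Y|X]$ is not constant, then $g_\eps(X,Y)=(1+o(1))\,\eps/\eta_X^2(Y)$ as $\eps\downarrow0$, at a rate depending only on $b$ and $\var(\E[Y|X])/\tau$.
\end{corollary}

\begin{proof}
Let $\xi:=\langle\theta,Y-\E Y\rangle$ with $|\theta|=1$. Then $\E e^{\xi^2/(4v)}\le\sqrt2$, so Jensen's inequality gives $\E[e^{\xi^2/(4v(1+b))}|X=x]\le e$. Hence every $P_{Y|X=x}$ has variance proxy at most $k:=C(1+b)v$. Applying \eqref{eq:mean} conditionally on $X$ gives $V_k=\var(\E[Y|X])$, and the upper bound follows from \eqref{eq:mainup}. The lower bound follows from \eqref{eq:mainlow} and $\var(\E[Y|X])\le2vI(X;Y)$.

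The leakage is monotone in $\gamma$ and $I(X;Y)\le b$. So the largest admissible SNR is $(1+o(1))\,2\eps/\var(\E[Y|X])$, with the stated uniformity. The last claim follows from \eqref{eq:utility}. \qed
\end{proof}

\begin{example}\label{ex:rare}
The hint is needed in general. Let $Y\sim\N(0,1)$, so that $\tau=v=1$, and let $X=1_{\{|Y|>r\}}$ with $p:=\Pr(X=1)$. Then $\E[Y|X]=0$, and $I(X;Y)\sim pr^2/2$ as $r\to\infty$. The choice $U=X\operatorname{sign}(Y)$ in \eqref{eq:mainlow} gives
\[
I(X;Z_\gamma)\ge p\left(\frac{\gamma r^2}{2(1+\gamma)}-\log2\right).
\]
For fixed $\gamma$, the ratio $I(X;Z_\gamma)/I(X;Y)$ thus tends to $\gamma/(1+\gamma)$, the largest value that \eqref{eq:KO} allows. Taking $\gamma=8/r^2$ shows that the linear dependence on $b=\log(1/p)$ in Corollary~\ref{cor:fixed} cannot be improved.
\end{example}

\begin{example}
The scale $\tau$ cannot be replaced by $v$. Let $X\sim\mathsf{Bernoulli}(1/2)$ and $Y=XY_\sG$, with $Y_\sG\sim\N(0,I_n)$ independent of $X$. Then $v\le1$ and $V_1(X,Y)=0$. For fixed $\gamma>0$, however, $|Z_\gamma|^2/n\to1+\gamma X$ as $n\to\infty$, so the secret is revealed completely.
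\end{example}

We now turn to the case where Alice does not know the secret. Let
\[
F_\gamma(h):=\sup\{I(X;Z_\gamma):I(X;Y)\le h\}
\]
be the worst-case leakage. Let $G(h):=\var(Y)-\mathsf D_Y(h)$, where $\mathsf D_Y$ is the quadratic distortion-rate function of $Y$.

\begin{theorem}\label{thm:worst}
Let $\tau<\infty$ and $0<\gamma\tau\le1/2$. For every $h\ge0$,
\begin{equation}\label{eq:curve}
\frac{\gamma\,G(h)}{2(1+\gamma v)}\le F_\gamma(h)\le\frac\gamma2G(h)+Ch(\gamma\tau)^2\log\frac1{\gamma\tau}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:forward}
\frac{\gamma v}{1+\gamma v}\le S^*(Y,Z_\gamma)\le\gamma v+C(\gamma\tau)^2\log\frac1{\gamma\tau}.
\end{equation}
\end{theorem}

\begin{proof}
We have $G(h)=\sup\{\var(\E[Y|X]):I(X;Y)\le h\}$, so \eqref{eq:mainlow} gives the lower bound in \eqref{eq:curve}. The function $G$ is concave, and $0\le G(r)\le2vr$ by \eqref{eq:mean}. Hence $G(h+r)\le G(h)+2vr$. If $I(X;Y)\le h$, then for every $U$,
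\[
\var(\E[Y|X,U])\le G\big(h+I(U;Y|X)\big)\le G(h)+2vI(U;Y|X).
\]
Thus $V_v(X,Y)\le G(h)$, and \eqref{eq:mainup} with $k=v\le\tau$ gives the upper bound.

The upper bound in \eqref{eq:forward} follows from \eqref{eq:curve}, \eqref{eq:sdpiMI} and $G(h)\le2vh$. For the lower bound, \eqref{eq:linear} and Proposition~\ref{prop:basic} give $v+s\le s/(1-S^*(Y,Y_s))$. \qed
\end{proof}

For $Y\sim\N(0,vI_n)$ we have $\tau=v$, and the lower bound in \eqref{eq:forward} is attained. So the bound on $|S^*(Y,Z_\gamma)-\gamma v|$ is optimal up to the logarithm.

The reverse constant $S^*(Z_\gamma,Y)$ is the largest information about $Y$ that Bob can retain per nat of his description of $Z_\gamma$. This is the direction considered in \cite{AAL}. Its slope is in general different.

\begin{theorem}\label{thm:reverse}
Let $\tau<\infty$ and $0<\gamma\tau\le1/2$. Then
\[
\frac{\gamma\bar v}{1+\gamma\bar v}\le S^*(Z_\gamma,Y)\le\gamma\bar v+C\gamma\tau\left(\log\frac1{\gamma\tau}\right)^{-1/4}.
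\]
\end{theorem}

\begin{proof}
By \eqref{eq:linear} and Proposition~\ref{prop:basic}, $\bar v+s\le s/(1-S^*(Y_s,Y))$, which is the lower bound. The upper bound is proved in Appendix~\ref{app:reverse}, where Lemma~\ref{lem:key} is used to split Bob's posterior into pieces close to exponential tilts of $P$. \qed
\end{proof}

\begin{example}
Let $Y\sim\mathsf{Bernoulli}(p)$ with $p<1/2$. Here $\CP(Y)=\CLS(Y)=\infty$, so \eqref{eq:KO} gives no information. The variance is $p(1-p)$, and $v=\frac{1-2p}{2\log((1-p)/p)}$ is the Kearns--Saul constant \cite{KS}. Tilts with $\theta$ slightly above $\log(1/p)$, together with $\bar v\le4v$, show that $\bar v/v\to4$ as $p\to0$. Hence the three slopes are distinct for small $p$. Noise calibrated to the variance then underestimates the worst-case leakage ratio by an unbounded factor.
\end{example}

For $|Y|\le r$ and $s\ge4r^2$, it is shown in \cite[Remark~3]{CCN} that $\CLS(Y_s)\le s+130r^2$. The two theorems above identify the exact additive constant for every sub-Gaussian source.

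\begin{corollary}\label{cor:constants}
If $\tau<\infty$ and $s\ge128\tau$, then
\[
0\le\CT(Y_s)-s-v\le\frac{C\tau^2}s\log\frac s\tau,\qquad
0\le\CLS(Y_s)-s-\bar v\le\frac{C\tau}{(\log(s/\tau))^{1/4}}.
\]
\end{corollary}

\begin{proof}
The lower bounds are \eqref{eq:linear}. By Proposition~\ref{prop:basic}, both strong data processing constants are at most $64\tau/s\le1/2$. For $\eta\le1/2$ we have $1/(1-\eta)\le1+\eta+2\eta^2$. Now insert Theorems~\ref{thm:worst} and~\ref{thm:reverse} into part 1 of that proposition. \qed
\end{proof}

\section{Estimation-Theoretic Formulation}

Suppose now that Alice requires $\mmse(f(X)|Z_\gamma)\ge(1-\eps)\var(f(X))$ for all square-integrable real $f$. This is \emph{$\eps$-strong estimation privacy}, and it is equivalent to $\rho_m^2(X,Z_\gamma)\le\eps$ \cite{AAL,efficiency}. The associated tradeoff is the estimation noise-to-signal ratio
\[
\sM_\eps(X,Y):=\inf\left\{\frac{\mmse(Y|Z_\gamma)}{\var(Y)}:\ \gamma\ge0,\ \rho_m^2(X,Z_\gamma)\le\eps\right\}.
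\]
In this section we assume only that $\tau_2<\infty$. No weaker assumption can serve for all secrets. Indeed, if $\rho_m(Y,Y_s)<1$ for one $s$, then $\CP(Y_s)<\infty$ by Proposition~\ref{prop:basic}, and so $\tau_2<\infty$ by \eqref{eq:KO}. Thus $\tau_2=\infty$ forces $\rho_m(Y,Z_\gamma)=1$ for all $\gamma>0$.

Let $\lambda=\lambda(X,Y)$ be the largest eigenvalue of the covariance matrix of $\E[Y|X]$. Note that $\lambda\le\|\Sigma\|\le\tau_2$. The next proof applies the Poincar\'e inequality twice, as is common in higher-order concentration \cite{AW}.

\begin{theorem}\label{thm:rho}
Let $\tau_2<\infty$ and $0<\gamma\tau_2\le1/2$. For every $X$,
\[
\frac{\gamma\lambda}{1+\gamma\|\Sigma\|}\le\rho_m^2(X,Z_\gamma)\le\gamma\lambda+34(\gamma\tau_2)^2.
\]
The lower bound holds for all $\gamma>0$. It also holds with $Z_\gamma$ replaced by the output $Z$ of any filter $P_{Z|Y}$ with $\E[Z|Y]=Y$ and $\mathrm{Cov}(Z-Y)\preceq I_n/\gamma$.
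\end{theorem}

\begin{proof}
Recall that $\rho_m^2(X,Z)=\sup_g\var(\E[g(Z)|X])/\var(g(Z))$. For the lower bounds, take $g$ linear in the direction of an eigenvector for $\lambda$.

For the upper bound, put $s:=1/\gamma$, $t:=s-\tau_2\ge s/2$ and $A:=Y_{\tau_2}$. Proposition~\ref{prop:basic} gives $\CP(A)\le2\tau_2$. It suffices to consider bounded $g$ with $\var(g(Y_s))=1$. Define
\[
\psi:=H_tg,\qquad a:=\E\nabla\psi(A),\qquad q^2:=\E\|\nabla^2\psi(A)\|_{\mathrm{HS}}^2.
\]
Bessel's inequality for the Hermite polynomials of degrees one and two gives
\[
t|\nabla\psi(y)|^2+\frac{t^2}2\|\nabla^2\psi(y)\|_{\mathrm{HS}}^2\le\var(g(y+B_t)).
\]
Averaging over $y=A$ yields $t|a|^2+t^2q^2/2\le1$. Two applications of the Poincar\'e inequality give
\begin{equation}\label{eq:linearize}
\var\big(\psi(A)-\langle a,A\rangle\big)\le2\tau_2\,\E|\nabla\psi(A)-a|^2\le4\tau_2^2q^2.
\end{equation}
Since $\E[g(Y_s)|X]=\E[\psi(A)|X]$ and $\E[A|X]=\E[Y|X]$, the triangle and Cauchy--Schwarz inequalities give
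\[
\var(\E[g(Y_s)|X])\le\big(\sqrt\lambda\,|a|+2\tau_2q\big)^2\le\frac\lambda t+\frac{8\tau_2^2}{t^2}\le\frac\lambda s+\frac{34\tau_2^2}{s^2}.
\]
This is the claimed bound. \qed
\end{proof}

Thus, among unbiased filters with a given isotropic noise budget, the Gaussian filter minimizes $\rho_m^2(X,Z)$ up to $O((\gamma\tau_2)^2)$, for all secrets simultaneously. For scalar $Y$ with $\tau_2<\infty$, Theorem~\ref{thm:rho} and \eqref{eq:classical} give $\rho_m^2(X,Z_\gamma)=2I(X;Z_\gamma)+o(\gamma)$. This links the two privacy measures of \cite{AAL} without any assumption on $X$.

\begin{corollary}\label{cor:ensr}
Let $\tau_2<\infty$, $\lambda>0$ and $\kappa:=\tau_2/\lambda$. For $0\le\eps\le1/(68\kappa^2)$,
\[
\left|\sM_\eps(X,Y)-1+\frac{\operatorname{tr}(\Sigma^2)}{\lambda\operatorname{tr}(\Sigma)}\,\eps\right|\le C\kappa^3\eps^2.
\]
In particular, for scalar $Y$ we have $\sM_\eps(X,Y)=1-\eps/\eta_X^2(Y)+O(\eps^2)$.
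\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rho}, the SNR given by $\gamma\lambda=\eps-34\kappa^2\eps^2$ is admissible, and every admissible SNR satisfies $\gamma\lambda\le\eps/(1-\kappa\eps)$.

Let $\xi$ be the coordinate of $Y$ along a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$. In the notation of the last proof, \eqref{eq:linearize} gives $\mathrm{Cov}(\xi,g(Y_s))\le\sigma^2|a|+2\tau_2\sigma q$. Arguing as there, and using the best linear estimator for the lower bound, we get
\[
\frac{\gamma\sigma^4}{1+\gamma\sigma^2}\le\var(\E[\xi|Z_\gamma])\le\sigma^2\big(\gamma\sigma^2+34(\gamma\tau_2)^2\big).
\]
Summing over an eigenbasis shows that $1-\mmse(Y|Z_\gamma)/\var(Y)$ is within $34(\gamma\tau_2)^2$ of $\gamma\operatorname{tr}(\Sigma^2)/\operatorname{tr}(\Sigma)$. The result follows, since $\operatorname{tr}(\Sigma^2)/\operatorname{tr}(\Sigma)\le\kappa\lambda$. \qed
\end{proof}

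\section{Conclusion}

For sub-Gaussian data, once the noise variance is well above the level $\tau$ at which the Gaussian filter halves the information about every secret, its first-order leakage is governed by linear statistics. The worst-case leakage is given by the distortion-rate function, and the two strong data processing constants have slopes $v$ and $\bar v$. Under the weaker condition $\tau_2<\infty$, the squared maximal correlation with any secret has slope $\lambda(X,Y)$. The dimension affects these approximations only through $\tau$ or $\tau_2$. When these are bounded, the approximations apply at a small fixed SNR, where the utility can grow linearly in $n$.

We do not know whether the logarithm in Theorem~\ref{thm:worst} can be removed, or whether Theorem~\ref{thm:reverse} holds with a polynomial rate. Also, the two sides of Theorem~\ref{thm:main} use different prices for the hint, so for a general secret they do not give a single formula.

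\appendix

\section{Connection Between Contraction and Functional Inequalities}\label{app:prop}

We use the following semiconvexity argument, which is in the spirit of \cite{OV,GRS}. Let $\pi$ and $Q=e^F\pi$ be probability measures, where $F=\log H_tf$ for a bounded positive $f$. Differentiating the Gaussian kernel shows that $\nabla^2F\succeq-I_n/t$. For any $Q'$, the variational formula gives $\E_{Q'}F\le D(Q'\|\pi)$, while $\E_QF=D(Q\|\pi)$. Hence, for any square-integrable coupling $(A,A')$ of $Q$ and $Q'$,
\begin{equation}\label{eq:hwi}
D(Q\|\pi)\le D(Q'\|\pi)+\E\langle\nabla F(A),A-A'\rangle+\frac{\E|A-A'|^2}{2t}.
\end{equation}

\begin{proof}[of Proposition~\ref{prop:basic}]
\emph{Part 1.} For bounded smooth $g$, the law of total variance and the Gaussian Poincar\'e inequality give
\[
\var(g(Y_s))\le s\E|\nabla g(Y_s)|^2+\rho_m^2(Y,Y_s)\var(g(Y_s)).
\]
This bounds $\CP$. Similarly, \eqref{eq:deficit} gives $d_s\le\frac s2\tE|w|^2+S^*(Y_s,Y)d_s$, which bounds $\CLS$.

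For $\CT$, let $S^*(Y,Y_s)\le\eta$ with $0<\eta<1$, and let $D(Q_0\|P_s)<\infty$. Define $T_j$ as the image of $Q_j$ under $P_{Y|Y_s}$, and $Q_{j+1}$ as the image of $T_j$ under $P_{Y_s|Y}$. Put $D_j:=D(Q_j\|P_s)$, so that
\[
D_{j+1}\le\eta D(T_j\|P)\le\eta D_j.
\]
Under the joint law $Q_jP_{Y|Y_s}$, the chain rule shows that the law of $Y_s$ given $Y=y$ has average divergence $D_j-D(T_j\|P)$ from $\N(y,sI_n)$. The Gaussian transportation inequality and the convexity of $W_2^2$ therefore give
\[
W_2^2(Q_j,Q_{j+1})\le2s\big(D_j-D_{j+1}/\eta\big).
\]
Since $Q_j\to P_s$ in total variation and $W_2$ is lower semicontinuous, the triangle and Cauchy--Schwarz inequalities yield
\[
W_2^2(Q_0,P_s)\le2s\sum_{j\ge0}\eta^j\sum_{j\ge0}\big(\eta^{-j}D_j-\eta^{-j-1}D_{j+1}\big)\le\frac{2sD_0}{1-\eta}.
\]
Taking $s=\tau_2$ and $s=\tau$ and using \eqref{eq:linear} gives $\|\Sigma\|\le\tau_2$ and $v\le\tau$.

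\emph{Part 2.} By part 1, $\CT(Y_\tau)\le2\tau$. For a law $Q$ on $\R^n$, now let $Q_s$ denote its image under $P_{Y_s|Y}$. For $s>\tau$, convexity of divergence gives
\[
D(Q_s\|P_s)\le\frac{W_2^2(Q_\tau,P_\tau)}{2(s-\tau)}\le\frac\tau{s-\tau}D(Q\|P).
\]
Together with $S^*\le1$, this gives $S^*(Y,Y_s)\le2\tau/s$ for all $s>0$.

For the reverse direction, first let $t=32\tau$ and $s=33\tau$, and consider the law tilted by a bounded regular $f$. Since $\tE|w_r|^2$ is non-decreasing, \eqref{eq:follmer} gives $\tE|w_\tau|^2\le2d_s/t$. Apply \eqref{eq:hwi} with $\pi=Q'=P_\tau$ and an optimal coupling, for which $\E|A-A'|^2\le4\tau d_\tau$. We obtain
\[
d_\tau\le\tfrac12\sqrt{d_sd_\tau}+\tfrac1{16}d_\tau,
\]
so $S^*(Y_{33\tau},Y_\tau)\le1/2$. Part 1, applied to the source $Y_\tau$, gives $\CLS(Y_{33\tau})\le64\tau$. By subadditivity, $\CLS(Y_r)\le r+31\tau$ for all $r\ge33\tau$.

We finish as in the backward step of \cite{CCSW}. For general $s$ and $33\tau\le r<s$, the log-Sobolev inequality and \eqref{eq:follmer} give $d_r\le(r+31\tau)\frac{\mathrm d}{\mathrm dr}d_r$. Integrating,
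\[
d_r\le\frac{r+31\tau}{s+31\tau}\,d_s.
\]
If $r<33\tau\le s$, then $d_r\le d_{33\tau}\le64\tau d_s/s$. If $s<33\tau$, the claimed bound exceeds one. \qed
\end{proof}

\section{Completion of the Proof of Theorem~\ref{thm:reverse}}\label{app:reverse}

Assume \eqref{eq:norm} and put $S:=1/\gamma$. For $S<16$, the upper bound follows from Proposition~\ref{prop:basic}. So let $S\ge16$ and $\zeta:=(\log S)^{-1/4}\le1$. Tilt the path by a smooth Lipschitz density $f$ with respect to $P_S$, bounded away from $0$ and $\infty$, and put $y:=d_S/S$. We must show that
\begin{equation}\label{eq:goal}
d_0\le(\bar v+C\zeta)y.
\end{equation}
By Proposition~\ref{prop:basic}, $d_r\le(r+1)y$ for all $r$. Below, all random variables have the tilted law, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

\smallskip\noindent\emph{A noise level with small deficit.}
The integral of $(d_s/s)'$ over $(\sqrt S,S)$ is at most $y$. Hence some $s$ in this interval satisfies $s(d_s/s)'\le2\zeta^4y$. Note that $s\ge4$ and $1/s\le\zeta^4$. On $[0,s]$, the path is tilted by the regular density $H_{S-s}f$. Let $w$ and $\delta$ be its score and deficit. By \eqref{eq:follmer} and \eqref{eq:deficit},
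\[
\delta=s^2(d_s/s)'+d_0\le3s\zeta^4y.
\]
Apply Lemma~\ref{lem:key} with $\alpha=1$, and put $\theta:=\tE[w|U]$. With \eqref{eq:deficit}, this gives
\begin{equation}\label{eq:three}
R\le26s\zeta^4y,\qquad\|w-\theta\|_2^2\le\frac{2R}s,\qquad
\frac12\|\theta\|_2^2\le\frac{d_s+\delta}s\le(1+4\zeta^4)y.
\end{equation}

\smallskip\noindent\emph{Given $U$, the score at level $\tau$ is nearly constant.}
Put $t:=s-\tau\ge s/2$. Given $U=u$, the path on $[0,s]$ is tilted by a bounded positive function $f_u$ of $Y_s$. So the conditional law of $Y_\tau$ is $Q_u=e^{F_u}P_\tau$, where $F_u:=\log H_tf_u$. Differentiating the Gaussian kernel gives
\[
\nabla F_U(Y_\tau)=\frac1t\tE[Y_s-Y_\tau|Y_\tau,U]
=\frac1t\tE\left[\int_\tau^sw_r\,\mathrm dr+\tilde B_s-\tilde B_\tau\,\Big|\,Y_\tau,U\right].
\]
The increment $\tilde B_s-\tilde B_\tau$ is independent of $Y_\tau$, so its mutual information with $(Y_\tau,U)$ is at most $R$. By \eqref{eq:mean}, its conditional mean has squared $L^2$ norm at most $2tR$. Also, $\|\frac1t\int_\tau^s(w_r-w)\,\mathrm dr\|_2^2\le2\delta/t$. Therefore
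\begin{equation}\label{eq:score}
\|\nabla F_U(Y_\tau)-\theta\|_2\le\sqrt{2\delta/t}+\|w-\theta\|_2+\sqrt{2R/t}\le C\zeta^2\sqrt y.
\end{equation}

\smallskip\noindent\emph{Given $U$, the law of $Y_0$ is nearly an exponential tilt.}
Fix $U=u$, which fixes $\theta$. Apply \eqref{eq:hwi} with $\pi=P_\tau$, $Q=Q_u$, the exponential tilt $Q'=P_\tau^\theta$, and an optimal coupling $(A,A')$. Since
\[
D(Q_u\|P_\tau^\theta)=D(Q_u\|P_\tau)-D(P_\tau^\theta\|P_\tau)-\E\langle\theta,A-A'\rangle,
\]
we get
\begin{equation}\label{eq:neartilt}
D(Q_u\|P_\tau^\theta)\le\E\langle\nabla F_u(A)-\theta,A-A'\rangle+\frac{W_2^2(Q_u,P_\tau^\theta)}{2t}.
\end{equation}
Because $\CT(Y_\tau)\le1$ and $\bar v+\tau\le5\tau\le1$,
\[
W_2^2(Q_u,P_\tau^\theta)\le4D(Q_u\|P_\tau)+4D(P_\tau^\theta\|P_\tau)\le4D(Q_u\|P_\tau)+2|\theta|^2.
\]
Proposition~\ref{prop:basic} gives $\tE D(Q_U\|P_\tau)\le2(d_s+R)/s\le Cy$. With \eqref{eq:three}, the average of $W_2^2(Q_U,P_\tau^\theta)$ is thus at most $Cy$. Averaging \eqref{eq:neartilt} and using \eqref{eq:score} and the Cauchy--Schwarz inequality, we find $\tE D(Q_U\|P_\tau^\theta)\le C\zeta^2y$.

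The channel $P_{Y|Y_\tau}$ maps $P_\tau^\theta$ to $P^\theta$, and it maps $Q_u$ to the law $T_u$ of $Y_0$ given $U=u$. By data processing,
\begin{equation}\label{eq:Tclose}
\tE D(T_U\|P^\theta)\le C\zeta^2y.
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Let $T$ have mean $m_T$ and finite divergence from $P$. Then
\begin{gather*}
D(T\|P)=D(T\|P^\theta)+\langle\theta,m_T\rangle-\Lambda(\theta),\\
(1+\zeta)\langle\theta,m_T\rangle\le D(T\|P)+\Lambda((1+\zeta)\theta).
\end{gather*}
By \eqref{eq:herbst}, $\Lambda((1+\zeta)\theta)-(1+\zeta)\Lambda(\theta)\le\zeta(1+\zeta)\bar v|\theta|^2/2$. Eliminating $\langle\theta,m_T\rangle$ gives
\[
D(T\|P)\le(1+\zeta)\left(\frac{\bar v|\theta|^2}2+\frac{D(T\|P^\theta)}\zeta\right).
\]
Apply this to $T=T_U$ and average. Convexity gives $d_0\le\tE D(T_U\|P)$, so \eqref{eq:three}, \eqref{eq:Tclose} and $\bar v\le1$ yield \eqref{eq:goal}. Undoing the normalization completes the proof. \qed

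\end{document}
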